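# Convergence rates of Pólya-centered extended Bernstein priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Posterior convergence in $L^1$ at positive $\alpha$-Hölder densities is studied for the extended Bernstein prior, whose weights are generated by a reinforced urn process. The mean weights are assumed to depend only on the degree $l$ of the kernel, through a law with hazard of order $l^{\gamma-1}$, $0<\gamma\le1$. Rates are given up to logarithmic factors. If the prior is centered by Pólya transitions, no choice of the urn sizes gives a worst-case rate faster than $n^{-\alpha/(2\alpha+1+\gamma)}$. This bound is attained, and the exact worst-case rate is found for a scale of decreasing urn sizes; for Dirichlet process weights it is $n^{-\alpha/(2\alpha+1+2\gamma)}$. With the same mean weights, both the original Bernstein prior and an urn process with other transitions reach $n^{-\alpha/(2\alpha+\max(1,2\gamma))}$.

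**Keywords** Bayesian nonparametrics · Bernstein polynomials · Posterior lower bounds · Reinforced urn processes

## 1 Introduction

A probability measure $W$ on the sites $s=(a,l)$, $0\le a\le l$, determines the density

$$f_W=\sum_s W_s b_s,\qquad b_{a,l}(x)=(l+1)\binom la x^a(1-x)^{l-a},\quad x\in[0,1]. \tag{1}$$

We call the degree $|s|=l$ the level of $s$. In the Bernstein prior of Petrone (1999), $W$ is carried by one random level. In the extension of Trippa, Bulla and Petrone (2011), hereafter TBP, a reinforced urn process spreads $W$ over all levels. TBP single out two cases in which their Gibbs sampler needs no truncation. In one, the urns obey a Pólya centering condition; in the other, $W$ is a Dirichlet process. They close by asking whether the extension improves convergence rates.

For the Bernstein prior with an exponential tail on the degree, Ghosal (2001) obtained the rate $n^{-1/3}$ at smoothness two. Kruijer and van der Vaart (2008) obtained $n^{-\alpha/(2\alpha+2)}$ at smoothness $\alpha\le2$. Rousseau (2010) reached the minimax rate $n^{-\alpha/(2\alpha+1)}$ with other beta mixtures having a common scale. All these rates hold up to logarithms. For normal mixtures in which every component has its own scale, Canale and De Blasi (2017) and Naulet and Rousseau (2016) found slower upper bounds than for a common scale, without matching lower bounds. We know of no published rates for the urn construction.

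We compare the two models when they have the same mean weights, under a tail condition with index $0<\gamma\le1$ that covers both numerical examples of TBP. Up to logarithms, all the rates have the form $n^{-\alpha/(2\alpha+\kappa)}$, and the Bernstein prior attains $\kappa=\max(1,2\gamma)$. Pólya centering leaves one free parameter at every site, the size of the urn. Our main result is that the best worst-case exponent over all these parameters is $\kappa=1+\gamma$. The Dirichlet process has $\kappa=1+2\gamma$. In this comparison, therefore, neither case improves on the Bernstein prior, and for $\gamma<1$ both are polynomially slower. An example shows that the loss is due to the Pólya condition and can be avoided by another urn process.

Section 2 recalls the construction and fixes the assumptions. The lower bound is stated in Sect. 3, the exact rates in Sect. 4 and the example in Sect. 5. Section 6 discusses the scope of the results. All proofs are in the Appendix.

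## 2 Reinforced urn processes

Our site $(a,l)$ is the state $(a+1,l+1)$ of TBP. It carries an urn of size $A_s>0$, with three colors in proportions $\pi_s(1),\pi_s(2),\pi_s(3)$. A walk starts at the root $(0,0)$ and draws from the urn where it stands. Color 1 sends it to $(a,l+1)$ and color 2 to $(a+1,l+1)$. Color 3 stops it, and a new walk starts at the root. Each draw adds one ball of the color drawn.

By the representation of Muliere et al. (2000), the walks are conditionally independent Markov chains, given independent transition vectors $\omega_s\sim\mathrm{Dirichlet}(A_s\pi_s)$. The weight $W_s$ is the conditional probability of stopping at $s$, and the prior $\Pi$ is the law of $f=f_W$. A walk visits no site twice, so $EW_s$ is the same probability computed with $\pi_s$ in place of $\omega_s$.

We fix a probability distribution $(p_l)_{l\ge0}$ with positive terms, and consider only priors with

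$$EW_{a,l}=\frac{p_l}{l+1}. \tag{2}$$

Then every walk stops almost surely and $Ef=1$. Another prior guess is obtained by transforming the data, which preserves $L^1$ distances. Put $\bar p_l=\sum_{k\ge l}p_k$ and $h_l=p_l/\bar p_l$. We assume throughout that, for some $0<\gamma\le1$ and $c,C>0$,

$$c(l+1)^{\gamma-1}\le-\log(1-h_l)\le C(l+1)^{\gamma-1}\log(l+2). \tag{3}$$

The Poisson and geometric laws used by TBP satisfy (3) with $\gamma=1$.

Let $x_s=(a+1)/(l+2)$ be the mean of $b_s$. Condition (8) of TBP requires $\pi_s(2)/\{\pi_s(1)+\pi_s(2)\}=x_s$. Such a step maps the uniform law on one level to the uniform law on the next. By induction on $l$, this condition and (2) together are equivalent to

$$\pi_s=\big((1-h_l)(1-x_s),\ (1-h_l)x_s,\ h_l\big). \tag{4}$$

A prior satisfying (4) is called *Pólya-centered*. Its urn sizes are arbitrary. The *Bernstein prior* satisfying (2) draws $l$ from $p$ and gives that level Dirichlet weights with parameters $M/(l+1)$, for a fixed $M>0$.

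Let $\mathcal H^\alpha$ be the set of strictly positive densities in the Hölder space $C^\alpha[0,1]$. It contains

$$f_\alpha(x)=1+\frac12\sum_{j\ge1}j^{-2}2^{-j\alpha}\sin(2^j\pi x).$$

Write $\Pi_n$ for the posterior given $n$ independent observations, and $\epsilon_n(\kappa)=n^{-\alpha/(2\alpha+\kappa)}$.

**Definition 1** A prior *attains* $\kappa$ if, for every $\alpha>0$ and $f_0\in\mathcal H^\alpha$, there is $t$ such that

$$E_{f_0}\Pi_n\big(\|f-f_0\|_1>\epsilon_n(\kappa)(\log n)^t\big)\to0.$$

It has *exact exponent* $\kappa$ if, in addition, for every $\alpha>0$ there is $t$ such that

$$E_{f_\alpha}\Pi_n\big(\|f-f_\alpha\|_1\le\epsilon_n(\kappa)(\log n)^{-t}\big)\to0.$$

## 3 A lower bound for all urn sizes

Let $\mathcal H^\alpha_0$ consist of the elements of $\mathcal H^\alpha$ that are $C^\alpha$ limits of polynomials, with the $C^\alpha$ topology.

**Theorem 1** *Assume (3), and let $\Pi$ be Pólya-centered with any positive urn sizes. For $\alpha>0$ put*

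$$\Phi_n(f_0)=E_{f_0}\Pi_n\big(\|f-f_0\|_1\le\epsilon_n(1+\gamma)(\log n)^{-\alpha-2}\big).$$

1. *There are densities $g_n$, depending only on $\alpha$ and $\gamma$, such that $\|g_n-1\|_{C^\alpha}\to0$ and $\Phi_n(g_n)\to0$.*
2. *We have $\liminf_n\Phi_n(f_0)=0$ for every $f_0$ in a dense $G_\delta$ subset of $\mathcal H_0^\alpha$.*

The exponent has an informal explanation. To reproduce an oscillation of frequency about $\sqrt N$, weight must pass level $N$ across most of $[0,1]$. Divide the sites beyond level $N/2$ into $R$ wedges according to $x_s$. Weight can reach a wedge by surviving inside it, at a cost $N^\gamma$ in log-probability, or by entering from the side, at a cost $N/R^2$. Different wedges use independent urns, so the costs add. The total $R\min(N^\gamma,N/R^2)$ equals $N^{(1+\gamma)/2}$ when $R=N^{(1-\gamma)/2}$.

## 4 Exact rates

We now let the urn sizes decrease with the level. For some $\rho\ge0$ and $c,C>0$, suppose that

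$$\exp\{-C(l+1)^\rho\log(l+2)\}\le A_{a,l}\le C(l+1)^{-2}\exp\{-c(l+1)^\rho\}. \tag{5}$$

A larger $\rho$ means stronger reinforcement.

**Theorem 2** *A Pólya-centered prior satisfying (3) and (5) has exact exponent*

$$\kappa(\gamma,\rho)=1+\max\Big\{\gamma,\ 2\min(\gamma,\rho),\ \frac{2\rho}{1+\rho},\ \rho\Big\}. \tag{6}$$

*In particular, the bound of Theorem 1 is attained up to logarithms when $\rho\le\gamma/2$, for instance by $A_{a,l}=(l+1)^{-2}$.*

The upper bound comes from two ways of carrying weight to about $\sqrt N$ sites of level $N$. For $\rho\le\gamma$, the walks share their paths and separate late. For $\rho\ge\gamma$, late separation is too expensive, so they separate early and then avoid one another.

**Corollary 1** *Assume (3). If $W$ is a Dirichlet process with parameter $G(a,l)=Mp_l/(l+1)$, $M>0$, the prior has exact exponent $1+2\gamma$.*

The priors that TBP apply to the Buffalo snowfall data are of this form, with $p$ Poisson. Their worst-case rate is thus $n^{-\alpha/(2\alpha+3)}$ up to logarithms, for all values of the hyperparameters. The urns (4) with sizes $(l+1)^{-2}$ have the same mean weights and give $n^{-\alpha/(2\alpha+2)}$.

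## 5 An urn process on a tree

For $l\ge1$, let $N(l)$ be the least power of two not smaller than $l$. Let $d_l$ be the power of two such that

$$N(l)-l+1<d_l\le2\{N(l)-l+1\}.$$

Assign to $(a,l)$ the parent $(a,l-1)$ if $d_l$ divides $a$ and $a<l$, and the parent $(a-1,l-1)$ otherwise. This defines a spanning tree of the sites.

Let $F(s)$ be the sum of the weights (2) over $s$ and its descendants. In the urn at $s=(a,l)$, give proportion $F(s')/F(s)$ to the color leading to each child $s'$. Give proportion $p_l/\{(l+1)F(s)\}$ to color 3, and take $A_s=(l+1)^{-2}$. The proportions telescope along paths, so (2) holds. We call the result the *tree prior*. Canale and Dunson (2016) also arrange Bernstein kernels on a tree, but use only dyadic scales and do not match prescribed mean weights.

**Theorem 3** *Under (3), the tree prior and the Bernstein prior attain $\kappa=\max(1,2\gamma)$. This exponent is exact if $\gamma\ge1/2$.*

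For $\gamma\le1/2$ it is the minimax exponent. For the Bernstein prior with geometric degree and $\alpha\le2$, the upper bound is that of Kruijer and van der Vaart (2008). The table compares the three cases, omitting logarithms.

| Weights satisfying (2) and (3) | $\kappa$ | $\alpha=2,\ \gamma=1$ | $\alpha=2,\ \gamma=1/2$ |
|---|---|---|---|
| Dirichlet process | $1+2\gamma$ | $n^{-2/7}$ | $n^{-1/3}$ |
| Best Pólya-centered urns | $1+\gamma$ | $n^{-1/3}$ | $n^{-4/11}$ |
| Tree prior, Bernstein prior | $\max(1,2\gamma)$ | $n^{-1/3}$ | $n^{-2/5}$ |

## 6 Final remarks

The lower bounds concern densities that oscillate throughout the interval. They do not exclude a gain at densities with an isolated peak, which motivated the extension. Polynomial tails for the degree fall outside (3), and the powers of the logarithm have not been optimized. For urn sizes outside (5), such as constant sizes, Theorem 1 applies but we have not determined the exact exponent.

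## Appendix

The positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the large integer $N$. A quantity is *negligible* if it is $O(N^{-t})$ for every $t$. We put

$$m=2\lceil\sqrt N\log N\rceil,\qquad \tau=N^{-\alpha-1},$$

and let $D$ be the power of two in $[2m,4m)$. By (3),

$$h_l\ge\frac c{l+1},\qquad \bar p_N\ge e^{-CN^\gamma\log N},\qquad \frac{\bar p_N}{\bar p_L}\le e^{-cN^\gamma}\quad(0\le L\le\lceil N/2\rceil). \tag{7}$$

The *Pólya walk* moves with probabilities $(1-x_s,x_s)$ and never stops. Along it, $x$ is a martingale whose step from level $l$ ranges over an interval of length $1/(l+3)$. From the initial site $s$, its limit has density $b_s$. Hoeffding's maximal inequality gives

$$P_s(\sup|x-x_s|\ge t)\le2\exp\{-2(|s|+2)t^2\}. \tag{8}$$

The first lemma uses the polynomial diagonalization of beta-binomial kernels; see Diaconis et al. (2008).

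**Lemma 1** *(i) Let $1\le L\le N/2$ and $j\ge2$. Every minor of order $j$ of the transition matrix of the Pólya walk from level $L$ to level $N$ is at most $e^{-cj^3/L}$ in absolute value.*

*(ii) Let $\nu$ be a signed measure on level $N$ with $\sum_a|\nu_a|\le2$. Then $f_\nu$ is within a negligible uniform distance of a polynomial of degree less than $m$, uniformly in $\nu$. This polynomial can be taken to be zero if the moments of $\nu$ of order less than $m$ vanish.*

*Proof* Suppose that a linear map and its adjoint preserve degrees, and multiply the leading coefficient in degree $i$ by positive numbers $u_i$ and $v_i$. By orthogonality, the map sends the $i$th orthonormal polynomial to $\sqrt{u_iv_i}$ times the $i$th orthonormal polynomial.

Give each level its uniform law. The step from level $l-1$ to level $l$, and its adjoint, are

$$g\mapsto g(a)+\frac{a+1}{l+1}\{g(a+1)-g(a)\},\qquad g\mapsto\frac al\,g(a-1)+\Big(1-\frac al\Big)g(a).$$

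For $i<l$ the multipliers are $1+i/(l+1)$ and $1-i/l$, with product $1-i(i+1)/\{l(l+1)\}$. Hence the singular values from level $L$ to level $N$ satisfy

$$\lambda_i^2\le\exp\Big\{-i(i+1)\Big(\frac1{L+1}-\frac1{N+1}\Big)\Big\}\le e^{-i(i+1)/(6L)},\qquad0\le i\le L.$$

The Euclidean singular values are $\lambda_i\sqrt{(L+1)/(N+1)}$. A minor of order $j$ is bounded by the product of the $j$ largest, which proves (i).

For (ii), consider the map $g\mapsto\sum_ag(a)b_{a,N}/(N+1)$ into $L^2[0,1]$. Its adjoint is $\phi\mapsto\int\phi\,b_{a,N}$, and the product of the multipliers is

$$\prod_{k=0}^{i-1}\frac{N-k}{N+2+k}\le e^{-i(i+1)/(N+1)}.$$

Expand $g=(N+1)\nu$ in orthogonal polynomials. The terms of degree at least $m$ have an image of $L^2$ norm at most $2(N+1)e^{-m^2/(2N+2)}$. The uniform norm of a polynomial of degree $N$ is at most $N+1$ times its $L^2$ norm, so this image is negligible. The other terms vanish under the moment condition. □

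Divide $[0,1]$ into *cells* $J_i=[(i-1)/D,i/D]$. For a fixed integer $r\ge1$ put

$$\Lambda_i(g)=\sum_{k=0}^r(-1)^k\binom rk\int_{J_{i+k}}g,\qquad1\le i\le D-r.$$

Divide $[0,1)$ also into $R$ equal half-open *windows*. A window $I$ is *loaded* if $W\{s:|s|>N,\ x_s\in I\}\ge\tau$.

**Lemma 2** *There is $c_0=c_0(r)>0$ such that the following holds for large $N$. Let $\epsilon\ge N^{-\alpha}$, and suppose that $(-1)^{i-1}\Lambda_i(f_0)\ge\epsilon/D$ for all $i$. If $\|f_W-f_0\|_1\le c_0\epsilon$ and $1\le R\le\sqrt N/\log N$, then at least $c_0R$ windows are loaded.*

*Proof* Take $c_0=2^{-r-3}/\{30(r+2)\}$. The identity $b_{a,l}=(1-x_s)b_{a,l+1}+x_sb_{a+1,l+1}$ moves the weight of all lower levels to level $N$. By Lemma 1(ii), $f_W=Q+g+e$. Here $Q$ is a polynomial of degree less than $m$, $g\ge0$ is the contribution of the levels above $N$, and $\|e\|_\infty\le c_0\epsilon$.

Let $\zeta=2^{-r-2}\epsilon/D$. Call a cell $J$ *bad* if $\int_J|Q+g-f_0|>\zeta$, and *heavy* if $\int_Jg>\zeta$. At most $2^{r+3}c_0D$ cells are bad. If none of $J_i,\dots,J_{i+r+1}$ is bad or heavy, then $|\Lambda_k(Q-f_0)|\le\epsilon/(2D)$ for $k=i,i+1$. It follows that $\Lambda_i(Q)\Lambda_{i+1}(Q)<0$.

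Now $\Lambda_i(Q)$ is a polynomial in $i$ of degree less than $D/2$. Thus this sign change fails for at least $D/3$ values of $i$. Each cell affects at most $r+2$ values, so at least $D/\{6(r+2)\}$ cells are heavy.

By (8), a kernel of level above $N$ has negligible mass farther than $1/R$ from its mean. For a heavy cell $J$, the sites above level $N$ with $x_s$ within $1/R$ of $J$ therefore have weight at least $\zeta/2$. Their means lie in at most four windows. One of these is loaded, since $\zeta/8\ge\tau$. A window is within $1/R$ of at most $5D/R$ cells, so at least $R/\{30(r+2)\}$ windows are loaded. □

**Lemma 3** *Let $\omega$ be a Dirichlet vector with total parameter $A$ and mean $(q_k)$, and let $0<\delta\le1/2$. For a probability vector $z$ with $j$ positive coordinates,*

$$P\{\omega\ge(1-\delta)z\}\ge\delta^A\prod_{k:z_k>0}q_k\ \prod_{i=1}^{j-1}\frac{\delta A}{A+i}. \tag{9}$$

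*Moreover,*

$$P(\max_k\omega_k<1-\delta)\le CA\log(1/\delta). \tag{10}$$

*Proof* We may assume that every $q_k$ is positive. Substitute $\omega=(1-\delta)z+\delta y$ in the Dirichlet integral, with $y$ in the simplex. When $z_k>0$, use $\omega_k^{Aq_k-1}\ge(\delta y_k)^{Aq_k}$. This gives the lower bound $\delta^{A+j-1}E\prod_{z_k>0}\omega_k$, which is (9).

For (10), make $\lceil1/\delta\rceil+1$ conditionally independent draws from $\omega$. On the event in (10), they all agree with probability at most $1/e$. By the urn scheme, the unconditional probability of a disagreement is at most $\sum_{i=1}^{\lceil1/\delta\rceil}A/i$. □

Let $S$ be a set of sites of level $N$. A *tree for $S$* is obtained by choosing a predecessor of each site of $S$, then of each site so chosen, and so on down to the root. It has $|S|-1$ *forks*, that is, sites with two children. Its number $m_l$ of sites at level $l$ is nondecreasing in $l$. Write $\pi_T$ for the product of the urn proportions along the edges of the tree $T$.

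**Lemma 4** *If $w$ is a probability on $S$ and $0<2\delta<\min_Sw_s$, then*

$$\Pi\{W\ge(1-\delta)^{N+1}w\}\ge\prod_{s\in S}\pi_s(3)\sum_T\pi_T\prod_{v\in T}\delta^{A_v}\prod_{v\text{ fork of }T}\frac{\delta A_v}{1+A_v}.$$

*Proof* Let $z_v$, $v\in T$, be the transition vectors that carry unit mass from the root along $T$ and stop it with law $w$. Their positive coordinates exceed $2\delta$. The event

$$E_T=\{\omega_v\ge(1-\delta)z_v\text{ for all }v\in T\}$$

implies $W\ge(1-\delta)^{N+1}w$. On $E_T$, the colors used at $v\in T$ are exactly those with $\omega_v(k)>\delta$. Hence $T$ can be read from $\omega$, starting at the root, and the events $E_T$ are disjoint. Apply (9) at each site. □

Let $d_H$ be the Hellinger distance, and put

$$\mathcal N(f_0,\epsilon)=\{f:f\ge f_0/2,\ d_H(f,f_0)\le\epsilon\}.$$

On this set $\int f_0\log(f_0/f)$ and $\int f_0\log^2(f_0/f)$ are at most $C\epsilon^2$, with $C$ universal. Let $u\ge n\epsilon^2$. By Lemma 8.1 of Ghosal et al. (2000), the integrated likelihood ratio is at least $e^{-Cu}\Pi\{\mathcal N(f_0,\epsilon)\}$ with probability at least $1-1/u$. Thus, for every measurable $B$,

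$$E_{f_0}\Pi_n(B)\le\frac1u+e^{Cu}\frac{\Pi(B)}{\Pi\{\mathcal N(f_0,\epsilon)\}}. \tag{11}$$

The use of this inequality for lower bounds follows Castillo (2008).

*Proof (Theorem 1)* Take $R=\lceil N^{(1-\gamma)/2}\rceil$ and $L=\lceil N/2\rceil$. We first show that

$$\Pi(\text{at least }c_0R\text{ windows are loaded})\le\exp(-cN^{(1+\gamma)/2}). \tag{12}$$

For a window $I$, let $V_I$ consist of the sites of level at least $L$ whose mean is in $I$ or in an adjacent window. An *entrance* is a site of $V_I$ that has level $L$ or has a predecessor outside $V_I$. For each entrance, consider the probability, given $\omega$, that a walk started there stays in $V_I$ and stops above level $N$ with mean in $I$. Let $Y_I$ be the sum of these probabilities.

Decomposing a path at its last entry into $V_I$ shows that $Y_I\ge\tau$ whenever $I$ is loaded. Also, $Y_I$ depends only on $(\omega_s)_{s\in V_I}$.

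By (7), the entrances of level $L$ contribute at most $Ne^{-cN^\gamma}$ to $EY_I$. One step beyond level $L$ changes the mean by at most $2/N\le1/(2R)$. Hence every other entrance has its mean at distance at least $1/(2R)$ from $I$. By (4) and (8),

$$EY_I\le Ne^{-cN^\gamma}+\sum_{l>L}2(l+1)e^{-l/(2R^2)}\le e^{-c'N^\gamma}.$$

Markov's inequality gives $P(Y_I\ge\tau)\le e^{-cN^\gamma}$. Windows whose indices are congruent modulo 3 have disjoint sets $V_I$, hence independent $Y_I$. The probability in (12) is therefore at most $2^R\exp(-cN^\gamma c_0R/3)$, which proves (12).

Now fix a strictly positive polynomial density $Q$ and take $r>\deg Q$. Put

$$N=\lceil n^{2/(2\alpha+1+\gamma)}\rceil,\qquad\epsilon=D^{-\alpha}/\log N,\qquad g_n(x)=Q(x)+\epsilon\sin(\pi Dx).$$

For large $n$ we have $g_n\in\mathcal H_0^\alpha$, and $g_n\to Q$ in $C^\alpha$. Moreover,

$$(-1)^{i-1}\Lambda_i(g_n)=\frac{2^{r+1}\epsilon}{\pi D}\ge\frac\epsilon D.$$

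By Lemma 2 and (12), the ball $B=\{\|f-g_n\|_1\le c_0\epsilon\}$ has prior mass at most $\exp(-cN^{(1+\gamma)/2})$.

By Bernstein's classical theorem on positive polynomials, $Q=f_w$ for a strictly positive probability $w$ on some fixed level. Lemma 4 at that level, with $\delta=1/n$, gives $\Pi\{f\ge(1-C/n)Q\}\ge n^{-C}$. Since $n\epsilon^2\to\infty$, this event is contained in $\mathcal N(g_n,C\epsilon)$.

We have $n\epsilon^2\le N^{(1+\gamma)/2}/\log^2N$. Hence (11), with $u=N^{(1+\gamma)/2}/\log N$, gives $E_{g_n}\Pi_n(B)\to0$. The radius $c_0\epsilon$ eventually exceeds $\epsilon_n(1+\gamma)(\log n)^{-\alpha-2}$, so $\Phi_n(g_n)\to0$. The choice $Q=1$ proves part 1.

Each $\Phi_n$ is upper semicontinuous, because the balls are closed and the law of the sample is continuous in total variation. Thus $\bigcup_{n\ge j}\{\Phi_n<1/j\}$ is open in $\mathcal H_0^\alpha$. Its closure contains every $Q$ as above, so it is dense. The space $\mathcal H_0^\alpha$ is open in a complete metric space. Baire's theorem, applied to the intersection over $j$, proves part 2. □

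The next lemma combines approximation with positive coefficients (Lorentz 1963) and principal representations of moments (Karlin and Studden 1966). Moment matching is used in a similar way by Ghosal and van der Vaart (2001) and Rousseau (2010). We also need a lower bound for the Vandermonde product $\Delta(S)=\prod_{a<a'}(a'-a)$, taken over the first coordinates of the sites of $S$.

**Lemma 5** *For $f_0\in\mathcal H^\alpha$ there are a set $S$ of $m$ sites of level $N$ and a probability $w$ on $S$ such that*

$$\min_Sw_s\ge N^{-\alpha-2},\qquad\|f_w-f_0\|_\infty\le CN^{-\alpha/2},\qquad\Delta(S)\ge N^{-Cm}(N/4)^{m(m-1)/2}.$$

*Proof* Let $d=\lfloor\eta\sqrt N\rfloor$, for a small fixed $\eta>0$. Jackson's theorem gives a polynomial $Q$ of degree at most $d$ with $\int Q=1$ and $\|Q-f_0\|_\infty\le Cd^{-\alpha}$. The Bernstein operator $\mathcal B_N$ maps the polynomials of degree at most $d$ into themselves. For such a polynomial $g$, Taylor's formula and the inequalities of Bernstein and Markov give

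$$\|\mathcal B_Ng-g\|_\infty\le N^{-1}\|x(1-x)g''\|_\infty\le2\eta^2\|g\|_\infty.$$

By the Neumann series, $Q=\mathcal B_Ng$ with $\|g-Q\|_\infty\le4\eta^2\|Q\|_\infty$. For $\eta$ small, $g\ge\min f_0/2$. Then $Q=f_\mu$ for the probability $\mu_a=g(a/N)/(N+1)\ge c/N$.

Consider the convex hull of the points $(a,a^2,\dots,a^m)$, $0\le a\le N$. Starting from the moment vector of $\mu$, decrease the last coordinate as far as possible. We reach a facet described by a monic polynomial $q$ of degree $m$, which is nonnegative on $\{0,\dots,N\}$ and vanishes at $m$ of these points. Let $S$ be this zero set. Since $q$ changes sign at each zero, $S$ is a union of disjoint pairs $\{a,a+1\}$. The point reached is the moment vector of a probability $\nu$ on $S$, whose moments of order less than $m$ are those of $\mu$.

By Lemma 1(ii), $f_\nu-Q$ is negligible. Let $w$ be the mixture of $\nu$ with the uniform law on $S$, the latter having weight $N^{-\alpha-1}$. Since $b_s\le N+1$ on level $N$, the first two assertions follow.

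For one of the pairs, put $q_a(x)=q(x)/\{(x-a)(x-a-1)\}$. This is monic of degree $m-2$ and nonnegative on the integers. Under the uniform law on level $N$, the least squared norm of a monic polynomial of degree $j\le m$ is that of the discrete Chebyshev polynomial, namely

$$\prod_{i=1}^j\frac{i^2\{(N+1)^2-i^2\}}{4(4i^2-1)}\ge(N/4)^{2j}(1-j^3/N^2)\ge\tfrac14(N/4)^{2j}.$$

Consequently,

$$\max\{q_a(a),q_a(a+1)\}\ge\int q_a\,d\nu=\int q_a\,d\mu\ge\frac cN(N/4)^{m-2}.$$

In the ratio $q_a(a+1)/q_a(a)$, compare the factors with telescoping products. The zeros to the left contribute a number in $[1,N+1]$, and those to the right a number in $[1/(N+1),1]$. Since $|q'|=q_a$ on the pair, $|q'|\ge N^{-C}(N/4)^{m-1}$ throughout $S$. Finally, $\Delta(S)^2=\prod_S|q'|$. □

Take $\delta=N^{-\alpha-3}$ in Lemma 4, with this $S$ and $w$. The event there implies $f\ge(1-N^{-\alpha})f_w$, and hence $d_H^2(f,f_w)\le2N^{-\alpha}$. Suppose that $A_{a,l}\le C(l+1)^{-2}$ at all sites and that $\pi_s(3)\ge N^{-C}$ on $S$. Then $\sum_{v\in T}A_v\le Cm$, and we obtain

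$$\Pi\{\mathcal N(f_0,CN^{-\alpha/2})\}\ge N^{-Cm}\sum_T\pi_T\prod_{v\text{ fork of }T}A_v. \tag{13}$$

**Lemma 6** *Assume (3) and (4), and let $S$ be as in Lemma 5.*

*(i) We have $\sum_T\pi_T\ge\exp(-CN^{(1+\gamma)/2}\log^2N)$.*

*(ii) If $2m\le L\le N$, the sum of $\pi_T$ over the trees whose forks all lie below level $L$ is at least $\exp(-CmN^\gamma\log N-m^3/L)$.*

*Proof* Start a walker at each site of $S$. From $(a,l)$ it moves to $(a-\xi,l-1)$, where $\xi$ is Bernoulli with mean $u=a/l$. Walkers at different sites move independently, and they merge when they meet. This defines a law $P^*$ on the trees for $S$. Comparing each edge with (4) gives

$$\pi_T=P^*(T)\exp\Big(-\sum_{l=1}^N\eta_lm_l\Big),\qquad\eta_l=-\log\frac{(1-h_{l-1})l}{l+1}\le Cl^{\gamma-1}\log N. \tag{14}$$

(i) We change $P^*$ so that the walkers merge quickly. Put

$$\theta=\tfrac14N^{(\gamma-1)/2},\qquad\sigma(u)=\sqrt{u(1-u)+\theta^2},\qquad\psi(u)=\int_0^u\frac{dv}{\sigma(v)},$$

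so that $\psi(1)\le\pi$. At a level $l>N/2$, suppose that $\xi$ has mean $u+d$, where the *tilt* $d$ is $0$ or $\pm\theta\sigma(u)$. The new proportion $u'$ satisfies $u'-u=(u-\xi)/(l-1)$. This increment has mean $-d/(l-1)$ and second moment at most $2\sigma(u)^2/(l-1)^2$.

Since $N\theta^2\to\infty$, we have $|\psi''|\le C\sigma(u)^{-3}$ between $u$ and $u'$. Therefore, uniformly,

$$E\{\psi(u')-\psi(u)\}=-\frac d{(l-1)\sigma(u)}+O\Big(\frac1{\theta N^2}\Big), \tag{15}$$

and the remainder is $o(\theta/N)$.

The new law $\tilde P$ proceeds in stages. A stage starts with $k\ge16$ walkers, which are paired consecutively, leaving at most one out. A pair is *live* until one of its members merges with any walker. Consider a live pair with proportions $u<v$. If $v\le2/3$, tilt its upper member by $+\theta\sigma(v)$. Otherwise, if $u\ge1/3$, tilt its lower member by $-\theta\sigma(u)$. These are valid probabilities because $\theta\sigma\le1/6$. At most one live pair is not tilted.

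The stage ends when at most $7k/8$ walkers remain, and the next one then starts. All tilting stops once the level is at most $N/2$, or when a stage would start with fewer than 16 walkers.

Each merger destroys at most two live pairs. During a stage, at least $k/4-3/2\ge k/8$ pairs are therefore tilted. The sum of $\psi(v)-\psi(u)$ over the live pairs lies in $[0,\pi]$, and removing a pair cannot increase it. By (15), its conditional mean decrease is at least $k\theta/(16N)$ at each step. By optional stopping, $k$ times the duration of the stage has conditional mean at most $16\pi N/\theta$. There are at most $C\log N$ stages, so

$$\tilde E\sum_{l>N/2}m_l\le CN\theta^{-1}\log N. \tag{16}$$

Consider a tilted step with $1/N\le v\le2/3$. If $v\ge\theta^2$, its relative entropy is at most $d^2/\{v(1-v)\}\le4\theta^2$. If $v<\theta^2$, it is at most $(v+d)\log\{(v+d)/v\}\le3\theta^2\log N$. The other tilt is symmetric. By the chain rule and (16),

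$$\mathrm{KL}(\tilde P,P^*)\le CN\theta\log^2N.$$

As $m_l$ is nondecreasing, (14) also gives $\sum_l\eta_lm_l\le C\theta^2\log N\sum_{l>N/2}m_l$. Jensen's inequality now yields

$$\log\sum_T\pi_T\ge-\tilde E\sum_l\eta_lm_l-\mathrm{KL}(\tilde P,P^*)\ge-CN\theta\log^2N.$$

(ii) We use a Vandermonde martingale, as is usual for non-colliding walks (König et al. 2002). Let $(a)_j$ denote the falling factorial. For one walker, $(a)_j/(l)_j$ is a martingale as $l$ decreases from $N$ to $L$, for every $j<m$. For $m$ independent walkers, so is the determinant $\Delta(a_1,\dots,a_m)/\prod_{j<m}(l)_j$. It vanishes at a meeting, and walkers cannot change order without meeting.

Writing the determinant with monic Chebyshev polynomials shows that $\Delta\le m!\,2^m(L/4)^{m(m-1)/2}$ on $[0,L]^m$. By optional stopping, the probability of no meeting down to level $L$ is at least

$$\frac{\Delta(S)}{m!\,2^m(L/4)^{m(m-1)/2}}\prod_{j<m}\frac{(L)_j}{(N)_j}\ge N^{-Cm}e^{-m^3/L}.$$

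Here we used Lemma 5 and the bound $(L)_j\ge L^je^{-j^2/L}$ for $j\le L/2$. Since $\sum_l\eta_lm_l\le CmN^\gamma\log N$, the assertion follows from (14). □

We next apply Lemma 2 to $f_\alpha$. Write $D=2^k$. The terms $j>k$ of its series integrate to zero on each cell. For the term $j=k-t$, each difference with step $1/D$ multiplies the amplitude by $2\sin(\pi2^{-t-1})$. Since $k/(k-t)\le t+1$,

$$(-1)^{i-1}\Lambda_i(f_\alpha)\ge\frac{2^{r-1}}{k^2D^{\alpha+1}}\Big\{\frac2\pi-\sum_{t\ge1}(t+1)^22^{t\alpha}\sin^r(\pi2^{-t-1})\Big\}.$$

The series tends to zero as $r\to\infty$. For a suitable $r=r(\alpha)$, Lemma 2 therefore applies on the ball

$$B_N=\{\|f-f_\alpha\|_1\le c_0D^{-\alpha}/(\log_2D)^2\}.$$

Given $\delta<1/2$, call a site *pure* if some color has $\omega_s(k)\ge1-\delta$, and *mixed* otherwise. At a pure site only that color is *open*; at a mixed site all three are. A site is *reached* if an open path leads to it from the root. It is an *exit* if it is reached and its color 3 is open. Each draw selects a closed color with probability at most $\delta$. Thus, for every $K$,

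$$W\{s:|s|\le K,\ s\text{ is not an exit}\}\le(K+1)\delta. \tag{17}$$

**Lemma 7** *Assume (2) and (3), and let $\kappa\ge1$. Let $\Pi$ be the Bernstein prior, or an urn prior with $A_{a,l}\le C(l+1)^{-2}$. Suppose that, for every $\alpha$, every $f_0\in\mathcal H^\alpha$ and all large powers of two $N$,*

$$-\log\Pi\{\mathcal N(f_0,CN^{-\alpha/2})\}\le N^{\kappa/2}(\log N)^C. \tag{18}$$

*Then $\Pi$ attains $\kappa$. The exponent is exact if also, for every $\alpha$ and all large $N$,*

$$-\log\Pi(B_N)\ge N^{\kappa/2}(\log N)^{-C}. \tag{19}$$

*Proof* Take $N\asymp n^{2/(2\alpha+\kappa)}$ in (18), and put $\tilde\epsilon_n=\epsilon_n(\kappa)(\log n)^t$ with $t$ large. The set on which both logarithmic moments preceding (11) are at most $\tilde\epsilon_n^2$ then has prior mass at least $e^{-n\tilde\epsilon_n^2}$. By Theorem 2.1 of Ghosal (2001), the posterior converges at the rate $\bar\epsilon_n=\tilde\epsilon_n\log n$ if there are sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-5n\tilde\epsilon_n^2}$ whose $L^1$ entropy at radius $\bar\epsilon_n$ is $O(n\bar\epsilon_n^2)$.

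Let $H=\lceil n\tilde\epsilon_n^2\log n\rceil$ and $K=\lceil n^{2/\gamma}\rceil$. Let $\mathcal F_n$ consist of the $f_W$ for which some set of at most $H$ sites, of level at most $K$, has weight at least $1-2/n$. Its entropy at radius $5/n$ is at most $CH\log n$, as required. By Markov's inequality, $W\{|s|>K\}\le1/n$ except with probability $ne^{-cn^2}$.

For the Bernstein prior, use the stick-breaking representation (Sethuraman 1994). The weight left after $H$ sticks is $e^{-\Gamma/M}$, where $\Gamma$ is a gamma variable of shape $H$. It exceeds $1/n$ with probability at most $(M\log n)^H/H!\le e^{-H}$.

For an urn prior, take $\delta=1/\{n(K+1)\}$ and $L=\lceil\log^2n\rceil$. By (10), a site of level $l$ is mixed with probability at most $q_l=C(l+1)^{-2}\log n$, and $\sum_{l\ge L}q_l\le1/4$. Let $U_l$ count the reached sites of level $l$ together with the exits of level in $[L,l)$. Then $U_L\le L+1$. Given the vectors $\omega_s$ below level $l$, the increment $U_{l+1}-U_l$ is dominated by twice a binomial variable with parameters $(U_l,q_l)$. Hence, for $0\le y\le1/2$,

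$$Ee^{yU_{l+1}}\le Ee^{y(1+4q_l)U_l}.$$

Iteration gives $Ee^{U_{K+1}/(2e)}\le e^{(L+1)/2}$. There are at most $L^2+U_{K+1}$ exits of level at most $K$, so their number exceeds $H$ with probability at most $e^{-cH}$. Together with (17), this gives the required bound on $\Pi(\mathcal F_n^c)$.

For exactness, apply (11) at $f_\alpha$ with $\epsilon=\tilde\epsilon_n$, $u=n\tilde\epsilon_n^2$ and $B=B_N$. Choose now $N=\lceil n^{2/(2\alpha+\kappa)}(\log n)^{t'}\rceil$. For $t'$ large, (19) gives $-\log\Pi(B_N)/u\to\infty$, so $E_{f_\alpha}\Pi_n(B_N)\to0$. The radius of $B_N$ is at least $\epsilon_n(\kappa)(\log n)^{-C}$. □

*Proof (Theorem 2)* We verify (18) and (19) for $\kappa=\kappa(\gamma,\rho)$.

Suppose first that $\rho\le\gamma$, so that $\kappa=1+\max(\gamma,2\rho)$. By (5), each fork in (13) contributes at least $e^{-CN^\rho\log N}$. By Lemma 6(i), the left side of (18) is at most

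$$C(N^{(1+\gamma)/2}+N^{1/2+\rho})\log^2N.$$

If $\rho>\gamma$, use Lemma 6(ii) with $L=\max(2m,\lceil N^{1/(1+\rho)}\rceil)$. The bound becomes

$$C(mN^\gamma\log N+m^3/L+mL^\rho\log N)\le N^{1/2+\max\{\gamma,\,\rho/(1+\rho),\,\rho/2\}}(\log N)^C.$$

Thus (18) holds in both cases.

Lemma 2 and (12) give $-\log\Pi(B_N)\ge cN^{(1+\gamma)/2}$. This accounts for the first term in (6), and proves (19) when $\rho=0$. For $\rho>0$, put

$$R=\lfloor\sqrt N/\log N\rfloor,\qquad j=\lfloor c_0R/4\rfloor,\qquad K=\lceil N^{\kappa/\gamma}\rceil,\qquad\delta=\frac\tau{3(K+1)}.$$

Except with probability $e^{-cN^\kappa}$, the levels above $K$ have weight at most $\tau/3$. In that case (17) shows that every loaded window contains the mean of an exit of level in $(N,K]$. On $B_N$ there are then at least $4j$ such exits, by Lemma 2.

Fix $1\le L\le N/2$. For each reached site other than the root, select one reached predecessor joined to it by an open color. Tracing the exits back to level $L$ produces a forest. A component with $k$ mixed sites contains at most $1+2k$ exits, which is at most $3k$ if $k\ge1$. Hence one of two events occurs:

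(a) at least $j$ sites of level in $[L,K]$ are mixed;

(b) there are $j$ vertex-disjoint open paths of pure sites from level $L$ to level $N$.

By independence, (5) and (10), event (a) has probability at most $N^{Cj}e^{-cjL^\rho}$.

Event (b) is impossible if $j>L+1$. Otherwise, note that $P\{\omega_s(k)\ge1-\delta\}\le\pi_s(k)/(1-\delta)$. A specified family of disjoint paths therefore satisfies (b) with probability at most $2^j(\bar p_N/\bar p_L)^j$ times the product of its Pólya transition probabilities. Paths cannot change order without meeting. By the formula of Karlin and McGregor (1959), the sum of these products over the disjoint families with given endpoints is the corresponding minor of the transition matrix. There are at most $(N+1)^{2j}$ choices of endpoints. Lemma 1(i) and (7) yield

$$\Pi(B_N)\le e^{-cN^\kappa}+N^{Cj}\Big\{e^{-cjL^\rho}+\mathbf 1_{\{j\le L+1\}}\,e^{-cjN^\gamma-cj^3/L}\Big\}.$$

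Take in turn $L=\lfloor N/2\rfloor$, $L=\lfloor N^{1/(1+\rho)}\rfloor$ and $L=j-2$. Up to powers of $\log N$, the resulting lower bounds for $-\log\Pi(B_N)$ are

$$N^{1/2+\min(\gamma,\rho)},\qquad N^{1/2+\rho/(1+\rho)},\qquad N^{(1+\rho)/2}.$$

The factor $N^{Cj}$ is absorbed each time because $\rho>0$. These are the other three terms in (6), so (19) holds. □

*Proof (Corollary 1)* Use (4) with $A_{a,l}=M\bar p_l/(l+1)$. By (7), condition (5) holds with $\rho=\gamma$. For $l\ge1$, the balls leading into $(a,l)$ have total mass

$$\frac{M\bar p_{l-1}}l(1-h_{l-1})\frac l{l+1}=A_{a,l}.$$

Those leading back to the root have total mass $M=A_{0,0}$. Theorem 2 of TBP states that, for a recurrent process with this balance, $W$ is a Dirichlet process with parameter $A_s\pi_s(3)$. Here this parameter is $Mp_l/(l+1)$. The prior depends only on the law of $W$, and $\kappa(\gamma,\gamma)=1+2\gamma$. □

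*Proof (Theorem 3)* Let $N$ be a power of two, and take $S$ and $w$ from Lemma 5. For the Bernstein prior, (7) and (9) give

$$\Pi\{W\ge(1-N^{-\alpha})w\}\ge p_NN^{-Cm}\ge\exp\{-C(N^\gamma+m)\log N\}.$$

This proves (18) with $\kappa=\max(1,2\gamma)$.

For the tree prior, let $T$ consist of $S$ and its ancestors, and follow them down from level $N$. While $l>N/2$, the modulus $d_l$ takes the values $d=2,4,\dots$ in turn. Each lasts $d/2$ steps, except that the last is cut short.

By induction, when the value $d$ starts, every ancestor has $a$ divisible by $d/2$ or lies on the boundary $a=l$. Indeed, an ancestor on the boundary stays there, and a multiple of $d$ keeps its value until it meets the boundary. The odd multiples of $d/2$ decrease together, and become multiples of $d$ after $d/2$ steps.

At level $l>N/2$ the ancestors therefore occupy at most two residue classes modulo $d_l$ and the boundary. It follows that

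$$m_l\le\frac{2N}{N-l+1}+3\quad(l>N/2),\qquad m_l\le7\quad(l\le N/2).$$

Put $\phi(s)=F(s)/\bar p_l$ for $s$ of level $l$. Then $h_l/(l+1)\le\phi(s)\le1$ and $\pi_s(3)\ge h_l/(l+1)$. Telescoping along $T$ and using (3), we get

$$\pi_T=\frac{\prod_{s\in S}\phi(s)}{\prod_{v\text{ fork}}\phi(v)}\prod_{l=1}^N(1-h_{l-1})^{m_l}\ge N^{-Cm}\exp(-CN^\gamma\log^2N).$$

Each fork has $A_v\ge N^{-2}$, so (13) again gives (18) with $\kappa=\max(1,2\gamma)$.

For either prior, Lemma 2 with $R=1$ and Markov's inequality give $\Pi(B_N)\le\bar p_{N+1}/\tau\le e^{-cN^\gamma}$. This is (19) when $\gamma\ge1/2$. Lemma 7 completes the proof. □
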